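\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\nsum}{\textnormal{sum}}
\newcommand{\rb}{\overline{r}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Tensor Robust Principal Component Analysis:\\
Exact recovery without a dual certificate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
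\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Driggs, Becker and Boyd-Graber that atomic-norm minimization separates an incoherent low-rank tensor from errors in a constant fraction of its entries. Recovery is reduced to one inequality about the error locations, and that inequality follows by comparing the locations with a Gaussian tensor. We obtain the original rank bound, regularization parameter and probability, and the error values may be chosen adversarially after their locations are drawn. We also make explicit a normalization of the coherence parameter, $\alpha_0\ge1$, and show that the statement is false if $\alpha_0$ may be arbitrarily small.
\end{abstract}

\section{Introduction}

Multiway data are often well described by a low-rank tensor, apart from some entries that are grossly wrong. For matrices, Robust Principal Component Analysis (RPCA) removes such errors by convex optimization \cite{CLMW,CSPW}. For tensors, Driggs, Becker and Boyd-Graber \cite{DBB} analyzed the program
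\begin{equation}\label{RPCA}
\min_{\X',\S'}\quad \|\X'\|_*+\lambda\|\S'\|_{\nsum}
\qquad\textnormal{subject to}\qquad \X'+\S'=\Z ,
\end{equation}
where $\|\cdot\|_*$ is the tensor atomic norm and $\|\cdot\|_{\nsum}$ is the entrywise $\ell_1$-norm. Their main theorem gives conditions under which \eqref{RPCA} returns the low-rank part $\X$ and the sparse part $\S$ of $\Z=\X+\S$.

Their proof follows Cand\`es, Li, Ma and Wright \cite{CLMW}. It randomizes the signs of the errors and builds a dual certificate in two pieces, one by the golfing scheme of Gross \cite{Gross} and one by a Neumann series. It then verifies five estimates on these pieces, with the help of concentration inequalities for sampling operators due to Yuan and Zhang \cite{YZ}.

We show that none of these steps is needed. Recovery holds as soon as no perturbation of $\X$ has much of its mass on the corrupted entries, provided that the perturbation is measured in the right norm. This condition does not involve the signs of the errors, and it can be checked with Jensen's inequality and a union bound. Apart from elementary convexity and probability, the only fact we quote is the volume bound for a net of the sphere.

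Section~\ref{sec:prelim} fixes notation and proves two known facts about tensors. Section~\ref{sec:main} states the result and relates the method to earlier work, and Section~\ref{sec:proof} contains the proof. Appendix~\ref{app}, which the proof does not use, explains why $\alpha_0$ must be normalized.

\section{Tensor Preliminaries}\label{sec:prelim}

Tensors lie in $\R^{d_1\times d_2\times d_3}$, with the entrywise inner product and the associated norm $\|\cdot\|_F$. Throughout,
\[
N=d_1d_2d_3,\qquad D=d_1+d_2+d_3,\qquad \lambda=D^{-1/2}.
\]
We fix a nonzero tensor $\X$. Let $P_k$ be the orthogonal projection of $\R^{d_k}$ onto the span of the mode-$k$ fibers of $\X$, let $r_k$ be its rank, and let $Q_k=I-P_k$. The triple $(r_1,r_2,r_3)$ is the \emph{Tucker-rank} of $\X$, and its weighted average is
\[
\rb=\sqrt{(r_1r_2d_3+r_1r_3d_2+r_2r_3d_1)/D}.
\]

\subsection{Norms and Coherence}

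We write $\|\Y\|_{\nsum}$ and $\|\Y\|_{\max}$ for the sum and the maximum of the absolute values of the entries of $\Y$. The \emph{spectral norm} $\|\Y\|$ is the maximum of $\ip{\Y}{u\otimes v\otimes w}$ over unit vectors $u,v,w$. The \emph{atomic norm} $\|\cdot\|_*$ is its dual norm, whose unit ball is the convex hull of these rank-one tensors. A tensor $\W$ is \emph{dual to} $\X$ if
\[
\|\W\|=1,\qquad \ip{\W}{\X}=\|\X\|_*,\qquad (P_1\otimes P_2\otimes P_3)\W=\W .
\]
Such a tensor exists: apply $P_1\otimes P_2\otimes P_3$ to any tensor with the first two properties. It need not be unique, and we fix any one choice. The coherence measures of \cite{DBB,YZ} are
\[
\mu(\X)=\max_{k}\ \frac{d_k}{r_k}\max_i\|P_ke_i\|^2,
\qquad
\alpha(\X)=\sqrt{N/\rb}\;\|\W\|_{\max}.
\]
Since $\sum_i\|P_ke_i\|^2=r_k$, we always have $\mu(\X)\ge1$.

\subsection{Projection Operators}

For a set $\Omega$ of positions, $\PP_\Omega$ keeps the entries in $\Omega$ and sets the others to zero. The tensor $\X$ determines two complementary orthogonal projections,
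\begin{align*}
\PP_{\X}&=P_1\otimes P_2\otimes P_3+Q_1\otimes P_2\otimes P_3
 +P_1\otimes Q_2\otimes P_3+P_1\otimes P_2\otimes Q_3,\\
\PP_{\X^\perp}&=Q_1\otimes Q_2\otimes I+Q_1\otimes P_2\otimes Q_3+P_1\otimes Q_2\otimes Q_3 .
\end{align*}
The next lemma is due to Yuan and Zhang; see \cite[Lems.~1 and 2]{YZ} and \cite[Thm.~1]{YZ2}. Part (b) is known with $\frac12$ in place of $\frac13$, but the weaker constant is enough here.

\begin{lemma}\label{lem:basic}
\textup{(a)} Every coordinate tensor $\EE=e_i\otimes e_j\otimes e_l$ satisfies
\[
\|\PP_\X\EE\|_F^2\le\nu,\qquad\text{where}\quad \nu=\mu(\X)^2\,\rb^2D/N .
\]
\textup{(b)} Every tensor $\Delta$ satisfies
$\|\X+\Delta\|_*\ge\|\X\|_*+\ip{\W}{\Delta}+\frac13\|\PP_{\X^\perp}\Delta\|_*$.
\end{lemma}

\begin{proof}
(a) Replacing each $Q_k$ by $I$ in the formula for $\PP_\X$ adds a positive semidefinite operator, and the first term can then be absorbed:
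\[
\PP_\X+2\,P_1\otimes P_2\otimes P_3
=I\otimes P_2\otimes P_3+P_1\otimes I\otimes P_3+P_1\otimes P_2\otimes I .
\]
Hence $\ip{\EE}{\PP_\X\EE}\le\mu(\X)^2\big(\frac{r_2r_3}{d_2d_3}+\frac{r_1r_3}{d_1d_3}+\frac{r_1r_2}{d_1d_2}\big)=\nu$.

(b) Choose $\Y$ with $\|\Y\|\le1$ and $\ip{\Y}{\PP_{\X^\perp}\Delta}=\|\PP_{\X^\perp}\Delta\|_*$, and set $\W'=\W+\frac13\PP_{\X^\perp}\Y$. For unit vectors $u_k$, put $a_k=\|P_ku_k\|$ and $b_k=\|Q_ku_k\|$. Since $a_k^2+b_k^2=1$,
\[
\ip{\W'}{u_1\otimes u_2\otimes u_3}
\le a_1a_2a_3+\frac13\sum_{j<k}b_jb_k
\le\frac13\sum_{j<k}(a_ja_k+b_jb_k)\le1 .
\]
Thus $\|\X+\Delta\|_*\ge\ip{\W'}{\X+\Delta}$. This is the claim, because $\PP_{\X^\perp}\X=0$.
\end{proof}

\section{Main Result}\label{sec:main}

We say that \eqref{RPCA} \emph{exactly recovers} $\X$ and $\S$ if $(\X,\S)$ is its unique solution when $\Z=\X+\S$.

\begin{theorem}[Thm.~1 in \cite{DBB}]\label{main}
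There are numerical constants $\rho_r,\rho_s,c>0$ with the following property. Let $\mu(\X)\le\mu_0$ and $\alpha(\X)\le\alpha_0$, where $\alpha_0\ge1$. Let the support $\Omega$ of $\S$ be a uniformly random set of $m$ positions, and put $n=N-m$. If
\begin{equation}\label{eq:hyp}
\rb\le\rho_r\left(\frac{n}{D\log(n)\,\alpha_0^4\mu_0^2}\right)^{1/2}
\qquad\text{and}\qquad m\le\rho_sN ,
\end{equation}
then \eqref{RPCA} with $\lambda=D^{-1/2}$ exactly recovers $\X$ and $\S$ with probability at least $1-D^{-1-c}$.
\end{theorem}

Here $n\ge2$, so that \eqref{eq:hyp} is defined. We prove the theorem with $c=1$, $\rho_r=\frac14$ and $\rho_s=\frac12\Prob(g>50)$, where $g$ is standard normal. The last constant is very small, as we have chosen easy arithmetic over good constants. The event on which recovery succeeds depends only on $\X$ and $\Omega$. The conclusion therefore holds simultaneously for all $\S$ supported in $\Omega$, whereas the sign randomization of \cite{CLMW,DBB} treats a sign pattern fixed before $\Omega$ is drawn.

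The normalization $\alpha_0\ge1$ is not written in \cite{DBB}. A lower bound on $\alpha_0$ is, however, used there implicitly, when \eqref{eq:hyp} is taken to imply that $\nu\log n$ is small \cite[Secs.~4.2 and 4.3]{DBB}. We use it for this purpose only. It cannot be omitted: Proposition~\ref{prop:example} gives tensors with $\alpha(\X)\to0$ that satisfy \eqref{eq:hyp} with $\alpha_0=\alpha(\X)$ and are not recovered.

Several other results are related to Theorem~\ref{main}. Guan, Jiang and Li \cite{GJL} prove a recovery guarantee for tensors of every order, which reduces to that of \cite{CLMW} for matrices. In the matrix case, Li \cite{Li} and Chen, Jalali, Sanghavi and Caramanis \cite{CJSC} give other certificate constructions, both based on golfing.

The closest argument we know in the RPCA literature is that of Gong, Lai and Ma \cite{GLM}, who study a nonconvex matrix model. They bound the fraction of $\ell_1$-mass that a matrix in the tangent space can place on $\Omega$. Their proof uses generic chaining, and it requires a corruption rate that decays logarithmically and a rank below the square root of the dimension. We bound a similar fraction over the whole space, after adding an atomic-norm term to the denominator.

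Our way of bounding it is borrowed from the theory of sampling subspaces of $L_1$, due to Talagrand \cite{Tal}, and especially from the elementary treatment of Cohen and Peng \cite[Sec.~8]{CP}. There one removes absolute values by contraction and then estimates the largest coordinate of a projected random vector. Lemma~\ref{lem:compare} is a variant of the classical symmetrization and contraction inequalities \cite[Lem.~6.3 and Thm.~4.12]{LT}, proved here in one step. Our contribution is to observe that, in the norm \eqref{eq:norm} below, this method proves all of Theorem~\ref{main}.

\section{Proof of Theorem~\ref{main}}\label{sec:proof}

Define a norm by
\begin{equation}\label{eq:norm}
\|\Delta\|_{\X}=\|\Delta\|_{\nsum}+\lambda^{-1}\|\PP_{\X^\perp}\Delta\|_* .
\end{equation}
Let $K$ be its closed unit ball, and put
\[
\theta(\Omega)=\max_{\Delta\in K}\|\PP_\Omega\Delta\|_{\nsum}.
\]

\begin{lemma}\label{lem:det}
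If $\|\W\|_{\max}\le\frac23\lambda$ and $\theta(\Omega)<\frac16$, then \eqref{RPCA} exactly recovers $\X$ and $\S$ for every $\S$ supported in $\Omega$.
\end{lemma}

\begin{proof}
Any other feasible point is $(\X+\Delta,\S-\Delta)$ with $\Delta\ne0$. Lemma~\ref{lem:basic}(b) and the triangle inequality give
\begin{align*}
\|\X+\Delta\|_*-\|\X\|_*&\ge\tfrac13\|\PP_{\X^\perp}\Delta\|_*-\tfrac23\lambda\|\Delta\|_{\nsum},\\
\|\S-\Delta\|_{\nsum}-\|\S\|_{\nsum}&\ge\|\Delta\|_{\nsum}-2\|\PP_\Omega\Delta\|_{\nsum}.
\end{align*}
So the objective increases by at least
\[
\tfrac13\lambda\|\Delta\|_\X-2\lambda\|\PP_\Omega\Delta\|_{\nsum}
\ge\lambda\big(\tfrac13-2\theta(\Omega)\big)\|\Delta\|_\X>0 .\qedhere
\]
\end{proof}

The condition on $\W$ will follow from \eqref{eq:hyp} by arithmetic, so the task is to bound $\theta(\Omega)$.

\subsection{Comparing the Support with a Gaussian Tensor}

Number the positions $1,\dots,N$. Let $\G$ be a tensor with independent standard normal entries $g_i$, and let
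\[
\delta_i=\mathbf 1\{g_i>50\},\qquad p=\Prob(g_i>50),\qquad \xi_i=\E[\,g_i\mid\delta_i\,].
\]
As a mean-zero function of $\delta_i$, the variable $\xi_i$ equals $\kappa(\delta_i-p)$ for a constant $\kappa$. Moreover $\kappa>50$, since $\kappa(1-p)=\E[g_i\mid g_i>50]$. We write $t_+=\max\{t,0\}$.

\begin{lemma}\label{lem:compare}
With $\Phi(t)=(t-6)_+$,
\[
\E\,\Phi\Big(\max_{\Delta\in K}\sum_i\xi_i|\Delta_i|\Big)
\le\E\,\Phi\Big(\max_{\Delta\in K}\sum_ig_i\Delta_i\Big).
\]
\end{lemma}

\begin{proof}
We replace $\xi_i|\Delta_i|$ by $g_i\Delta_i$ for one $i$ at a time, and check that the expectation does not decrease. Condition on all $g_j$ with $j\ne i$, and let $f(\Delta)$ be the sum of the other $N-1$ terms in their current form. Because $\Phi$ is convex and nondecreasing, the function
\[
h(t)=\Phi\Big(\max_{\Delta\in K}\big(f(\Delta)+t\Delta_i\big)\Big)
\]
is convex. The variable $\xi_i$ takes one positive value $b$ and one negative value. Choose a sign $\sigma$ with $h(\sigma b)=\max\{h(b),h(-b)\}$; this choice does not depend on $g_i$. Then
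\[
\Phi\Big(\max_{\Delta\in K}\big(f(\Delta)+\xi_i|\Delta_i|\big)\Big)\le h(\sigma\xi_i).
\]
Indeed, the two sides are equal when $\xi_i=b$, and $\xi_i|\Delta_i|\le\sigma\xi_i\Delta_i$ when $\xi_i<0$. Finally, Jensen's inequality and the symmetry of $g_i$ give $\E h(\sigma\xi_i)\le\E h(\sigma g_i)=\E h(g_i)$.
\end{proof}

\subsection{Bounding $\theta(\Omega)$}

\begin{lemma}\label{lem:theta}
If $\Omega$ is a uniformly random set of $m\le pN/2$ positions, then
\[
\Prob\big(\theta(\Omega)\ge\tfrac16\big)\le Ne^{-18/\nu}+e^{-D}.
\]
\end{lemma}

\begin{proof}
Let $\Omega'=\{i:\delta_i=1\}$. By Chebyshev's inequality,
\[
\Prob(|\Omega'|\le m-1)\le\frac{pN}{(pN/2+1)^2}\le\frac12 .
\]
Given its size, $\Omega'$ is uniformly distributed, and $\theta$ is monotone under inclusion. Hence $\Prob(\theta(\Omega)\ge\frac16)\le2\,\Prob(\theta(\Omega')\ge\frac16)$. Since $\|\Delta\|_{\nsum}\le1$ on $K$, the event $\theta(\Omega')\ge\frac16$ implies
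\[
\max_{\Delta\in K}\sum_i\xi_i|\Delta_i|\ge\kappa\big(\theta(\Omega')-p\big)\ge50\big(\tfrac16-p\big)\ge8 .
\]
As $\Phi(8)=2$, Markov's inequality and Lemma~\ref{lem:compare} yield
\begin{equation}\label{eq:markov}
\Prob\big(\theta(\Omega)\ge\tfrac16\big)\le\E\,\Phi\Big(\max_{\Delta\in K}\ip{\G}{\Delta}\Big).
\end{equation}

The norm \eqref{eq:norm} makes this Gaussian maximum easy to bound. For $\Delta\in K$,
\begin{equation}\label{eq:split}
\begin{split}
\ip{\G}{\Delta}&=\ip{\PP_\X\G}{\Delta}+\ip{\G}{\PP_{\X^\perp}\Delta}\\
&\le\|\PP_\X\G\|_{\max}\|\Delta\|_{\nsum}+\|\G\|\,\|\PP_{\X^\perp}\Delta\|_*
\le\max\big\{\|\PP_\X\G\|_{\max},\ \lambda\|\G\|\big\}.
\end{split}
\end{equation}
The unit sphere of $\R^d$ has an $\varepsilon$-net with at most $(1+2/\varepsilon)^d$ points \cite[Lem.~5.2]{Ver}. Take a $\frac16$-net in each mode. Moving three unit vectors to their nearest net points changes $\ip{\G}{u\otimes v\otimes w}$ by at most $\frac36\|\G\|$, so $\|\G\|$ is at most twice the maximum over the nets. The right side of \eqref{eq:split} is therefore at most $\max_\A\ip{\G}{\A}$, where $\A$ runs over
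\begin{itemize}
\item the $2N$ tensors $\pm\PP_\X\EE$ with $\EE$ a coordinate tensor, for which $\|\A\|_F^2\le\min\{\nu,1\}$ by Lemma~\ref{lem:basic}(a);
\item at most $13^D$ tensors $2\lambda\,u\otimes v\otimes w$ with $u,v,w$ in the nets, for which $\|\A\|_F^2=4/D\le\frac43$.
\end{itemize}
We may discard any $\A=0$. Otherwise $\ip{\G}{\A}$ is distributed as $sg$, with $g$ standard normal and $0<s^2=\|\A\|_F^2\le\frac43$, and
\[
\E\,\Phi(sg)\le\E\big[sg\,\mathbf 1\{g>6/s\}\big]=\frac{s}{\sqrt{2\pi}}\,e^{-18/s^2}\le\frac12e^{-18/s^2}.
\]
Summing over $\A$ bounds the right side of \eqref{eq:markov} by $Ne^{-18/\nu}+13^De^{-9D/2}$, and $13<e^{7/2}$.
\end{proof}

\subsection{Choosing the Constants}

Take $\rho_r=\frac14$ and $\rho_s=p/2$, and assume \eqref{eq:hyp}. Then $2\le n\le N\le2n\le n^2$ and $3\le D\le N+2\le2N\le n^3$. Since $\mu_0\ge1$,
\[
\frac{\|\W\|_{\max}^2}{\lambda^2}\le\frac{\alpha_0^2\,\rb D}{N}
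\le\frac14\sqrt{\frac{D}{N\log n}}\le\frac14\sqrt{\frac{2}{\log2}}<\frac49 ,
\]
which is the first condition of Lemma~\ref{lem:det}. Since $\alpha_0\ge1$, we also have $\nu\le1/(16\log n)$. By Lemma~\ref{lem:theta}, the second condition of Lemma~\ref{lem:det} fails with probability at most
\[
n^2\cdot n^{-288}+e^{-D}\le\tfrac12D^{-2}+\tfrac12D^{-2}=D^{-2}.
\]
This proves Theorem~\ref{main} with $c=1$. \qed

\section{Conclusion}

Exact recovery in tensor RPCA comes down to two quantities attached to one Gaussian tensor, both visible in \eqref{eq:split}. Its spectral norm accounts for the choice $\lambda=D^{-1/2}$, and the largest entry of its projection $\PP_\X\G$ accounts for the rank bound and its logarithm. The dual tensor $\W$ needs no correction by golfing, because its entries are already small enough to be absorbed by the $\ell_1$ penalty.

The proof also separates the roles of the two coherence measures. Lemmas~\ref{lem:det} and~\ref{lem:theta} only need $\alpha(\X)^2\,\rb\lesssim N/D$ and $\mu(\X)^2\,\rb^2\log N\lesssim N/D$, so the two measures need not be multiplied together as they are in \eqref{eq:hyp}. Obtaining a realistic value of $\rho_s$ by this method would require sharper estimates than the ones used here.

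\appendix

\section{Necessity of a Lower Bound on $\alpha_0$}\label{app}

For a matrix of rank $r$, the dual matrix has squared Frobenius norm $r$, so the analogue of $\alpha$ is automatically at least one. A tensor can have full Tucker-rank and still have a dual tensor of much smaller norm. We use this to show that Theorem~\ref{main} fails if $\alpha_0$ is unrestricted.

\begin{proposition}\label{prop:example}
For any $\rho_r,\rho_s>0$, there is a sequence of tensors $\X$, dual tensors $\W$ and integers $m$ such that \eqref{eq:hyp} holds with $\mu_0=\mu(\X)=1$ and $\alpha_0=\sqrt{N/\rb}\,\|\W\|_{\max}$, but the probability that $(\X,\S)$ solves \eqref{RPCA} tends to zero. Here $\S$ has arbitrary nonzero values on a uniformly random set of $m$ positions.
\end{proposition}

\begin{proof}
Write $\Y(u,v,w)=\ip{\Y}{u\otimes v\otimes w}$. If unit vectors $u,v,w$ attain $\|\Y\|$, then the equality case of the Cauchy--Schwarz inequality gives
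\begin{equation}\label{eq:stat}
\Y(\cdot,v,w)=\|\Y\|\,u,
\end{equation}
and likewise in the other two modes.

\paragraph{A tensor with a positive maximizer.}
Let $k$ be a large even integer. We index the modes by subsets $a,b,c$ of $\{1,\dots,k\}$. The index $a$ is any two-element set. The index $b$ is any singleton or any three-element subset of $\{1,\dots,k/2\}$. The index $c$ is any singleton or any three-element subset of $\{k/2+1,\dots,k\}$. Thus $d_1\asymp k^2$ and $d:=d_2=d_3\asymp k^3$.

Define $\HH_\varepsilon$ to vanish unless $a$ is the symmetric difference $b\triangle c$. In that case its entry is $1$ if $|b|=|c|=1$ and $\varepsilon$ otherwise. Maximizing vectors $v,w$ for $\HH_0$ are supported on the singletons, and for unit vectors of this kind
\begin{align*}
\|\HH_0(\cdot,v,w)\|^2=\sum_{i<j}(v_iw_j+v_jw_i)^2
&=1+\ip{v}{w}^2-2\sum_iv_i^2w_i^2\\
&\le1+\Big(1-\frac2k\Big)\ip{v}{w}^2\le2-\frac2k .
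\end{align*}
For nonnegative $v,w$, equality holds throughout exactly when $v_i=w_i=k^{-1/2}$ for all $i$.

The nonnegative tensor $\HH_\varepsilon$ has a nonnegative maximizer $(u,v,w)$. By compactness, the singleton coordinates of $v$ and $w$ are positive once $\varepsilon>0$ is small enough. Then \eqref{eq:stat} shows that every coordinate of $u$ is positive. Applying \eqref{eq:stat} in the other two modes shows the same for $v$ and $w$.

\paragraph{The tensor $\X$.}
For $s\in\{\pm1\}^k$ let $s^a=\prod_{i\in a}s_i$, let $u^s$ have coordinates $s^au_a$, and define $v^s,w^s$ in the same way. Each triple $(u^s,v^s,w^s)$ is again a maximizer for $\HH_\varepsilon$. Put
\[
\X=2^{-k}\sum_su^s\otimes v^s\otimes w^s,\qquad \W=\HH_\varepsilon/\|\HH_\varepsilon\| .
\]
Then $\|\X\|_*=\ip{\W}{\X}=1$, and $\X_{abc}=u_av_bw_c\,\mathbf 1\{a=b\triangle c\}$. In each mode, the slices of $\X$ are nonzero and have disjoint supports. So $\X$ has full Tucker-rank, $\mu(\X)=1$, and $\W$ is dual to $\X$.

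Let $\Y$ be any subgradient of the atomic norm at $\X$, so that $\|\Y\|\le1$ and $\ip{\Y}{\X}=1$. Then $\Y(u^s,v^s,w^s)=1$ for every $s$, and \eqref{eq:stat} gives
\[
\sum_{b,c}\Y_{abc}\,v_bw_c\,s^{b\triangle c}=u_as^a\qquad\text{for all $a$ and $s$.}
\]
Fix three-element indices $b_0$ and $c_0$. No other pair $(b,c)$ has symmetric difference $b_0\cup c_0$. Comparing coefficients of $s^{b_0\cup c_0}$ shows that $\Y$ vanishes on the whole fiber $(\cdot,b_0,c_0)$.

\paragraph{Making $\alpha(\X)$ small.}
In modes two and three, apply orthogonal maps that fix $e_{b_0}$ and $e_{c_0}$ respectively, and act on the other $d-1$ coordinates by the discrete cosine transform, whose entries are at most $\sqrt{2/(d-1)}$ in absolute value. We keep the names $\X$ and $\W$ for the transformed tensors. Full Tucker-rank and duality are preserved, and every subgradient still vanishes on $(\cdot,b_0,c_0)$.

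Each slice $\HH_0(e_a,\cdot,\cdot)$ has the form $e_i\otimes e_j+e_j\otimes e_i$, so the transformed $\HH_0$ has entries at most $4/(d-1)$ in absolute value. Since $\|\HH_\varepsilon\|\ge1$, we get $\|\W\|_{\max}\le5/(d-1)$ for small enough $\varepsilon$. With $m=\lfloor\min\{\rho_s,\frac12\}N\rfloor$,
\[
\alpha_0^2\,\rb=N\|\W\|_{\max}^2=O(k^2),
\qquad
\Big(\frac{n}{D\log n}\Big)^{1/2}\asymp\frac{k^{5/2}}{\sqrt{\log k}} .
\]
Hence \eqref{eq:hyp} holds for large $k$. Also $\alpha_0\to0$, because $\rb=\sqrt{3N/D}\asymp k^{5/2}$.

\paragraph{Failure of recovery.}
If $(\X,\S)$ solves \eqref{RPCA}, then some subgradient of the atomic norm at $\X$ lies in $\lambda\,\partial\|\S\|_{\nsum}$, and so equals $\pm\lambda$ at every position of $\Omega$. Therefore $\Omega$ must avoid the fiber $(\cdot,b_0,c_0)$. This has probability at most $(1-m/N)^{d_1}$, which tends to zero.
\end{proof}

\end{document}
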